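# HOW MUCH WEIGHT DOES CHAOS NEED ON A GENERAL NETWORK?

Claude

*Autonomous unpublished manuscript*

## Abstract

Atiya showed that a feedback group of neurons has a unique, attracting equilibrium if its *load* $\max(f')^2\sum w_{ij}^2$ is less than 1. We ask how much load is needed for chaos, meaning positive topological entropy, when the number of neurons is unrestricted. Below load 2 there is no oscillation, which is known for smooth neurons. We show that with saturating linear neurons chaos occurs at loads arbitrarily close to 2. With the logistic function, or any $C^1$ sigmoid whose slope has a single peak, there is a gap. Oscillation begins at 2, but every limit set is planar up to a load $2+\epsilon_f$ that does not depend on the number of neurons. Every sigmoid admits chaos at a load below $7/3+\epsilon$, for every $\epsilon>0$. In Atiya's general network the gap closes: for the same $C^1$ sigmoids, a group of load below $2+\epsilon$ can drive a group of load below $1+\epsilon$ into chaos, and neither constant can be lowered.

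## Introduction

Atiya [1] trains a Hopfield-type network [2] under a bound on the sum of the squares of its weights. The bound excludes multiple equilibria, periodic motion and chaotic motion all at once. Since it is severe for a large network, he divides the neurons into groups, connects the groups without loops, and bounds each group separately. It is natural to ask which of the excluded behaviors return as the bound is relaxed, and in what order. In this paper we look for the point at which chaos returns.

Multiple equilibria return at once, as one neuron with a self-connection shows. For oscillation, the area contraction criterion of Smith [3] and of Li and Muldowney [4] applies. Ofir, Ovseevich and Margaliot [5] showed in this way that a tanh network converges if its two largest singular values satisfy $\sigma_1^2+\sigma_2^2<2$. This covers all loads below 2, and it is the closest earlier result. Beyond area contraction, chaos can be excluded by Smith's extension of the Poincaré–Bendixson theorem [6] (see also [7]), which needs a gap between two slow directions and the remaining ones. In a sigmoid network this gap cannot hold everywhere, because the Jacobian tends to $-I$ as the neurons saturate. On the other side, large random networks are chaotic at loads proportional to their size [8], and networks can approximate arbitrary dynamics if the weights are unrestricted [9]. We know of no earlier work on the least load of a chaotic network.

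Area contraction fails at load 2 and volume contraction at load 3, so one might expect chaos to begin at 3. It begins earlier, and the answer depends on the shape of the sigmoid. We first prove that for smooth single-peaked sigmoids there is a range of loads above 2 with no chaos. We then construct chaotic groups of small load. Finally we obtain the exact constant for the general network.

## The Feedback Network

Taking the time constant to be 1, a group of $n$ neurons with constant input $b$ obeys

$$\dot u=F(u)=-u+Wf(u)+b. \qquad (1)$$

Its load is $S=\max(f')^2\sum_{ij}w_{ij}^2$. We call $f$ a *sigmoid* if it is bounded, nonconstant, nondecreasing and Lipschitz, and is $C^1$ near a point where it attains its maximal slope. Shifting and scaling $f$ can be absorbed in $W$ and $b$ without changing $S$. We therefore assume

$$f(0)=0,\qquad f'(0)=1,\qquad 0\le f'\le 1,$$

so that $S=\|W\|_F^2$. A sigmoid is *regular* if it is $C^1$ and $\sup_{|a|\ge r}f'(a)<1$ for every $r>0$. The logistic function, tanh and arctan are regular. The saturating linear function, or *ramp*, $f(a)=\max(-1,\min(a,1))$ is not.

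A network is *chaotic* if its flow has positive topological entropy on some compact invariant set. A solution is *recurrent* if it lies in its own $\omega$-limit set. By the variational principle and the Poincaré recurrence theorem, a network is not chaotic if the closure of every recurrent orbit has zero entropy.

*Lemma 1:* Let $f$ be a sigmoid. Suppose that $\operatorname{tr}(PWD)<2$ for every orthogonal projection $P$ of rank two and every diagonal $D$ with $0\le D\le I$. Then every recurrent solution is constant. If $f$ is $C^1$, every solution converges to an equilibrium. The hypothesis holds if $S<2$.

For $C^1$ functions this is the theorem of [3],[4]: bounded solutions converge if the two largest eigenvalues of the symmetric part of the Jacobian have a negative sum everywhere. The Lipschitz case is proved in the Appendix. The last sentence follows from $\operatorname{tr}(PWD)\le\sqrt{2S}$.

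*Theorem 1:* For every regular sigmoid $f$ there is $\epsilon_f>0$ with the following property. If $S<2+\epsilon_f$, then for any $n$ and any input, each $\omega$-limit set of (1) is either a single equilibrium or is conjugate, by a linear projection, to a compact invariant set of a Lipschitz vector field in the plane. In particular, every recurrent solution is constant or periodic, and the group is not chaotic.

*Proof:* The idea is that the neurons which carry the motion cannot saturate on a nontrivial limit set. Let $S\le 2+\epsilon$. We write $o(1)$ for any quantity bounded by a function of $\epsilon$ and $f$ alone that tends to zero with $\epsilon$.

For states $p,q$, let $D(p,q)$ be the diagonal matrix of the mean slopes of $f$ between $p_i$ and $q_i$, and let $H(p,q)=I-D(p,q)$. Then

$$F(p)-F(q)=(-I+WD(p,q))(p-q).$$

Put $\psi(a)=\min(a^2,1)$, and for a unit vector $\xi$ put $\Psi_\xi(p)=\sum_i\xi_i^2\psi(p_i)$. For every $\delta>0$ there is $C_\delta$, depending only on $f$ and $\delta$, such that

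$$\xi^\top H(p,q)\xi\le\delta+C_\delta\big(\Psi_\xi(p)+\Psi_\xi(q)\big), \qquad (2)$$

$$\Psi_\xi(p)\le\delta+C_\delta\,\xi^\top H(p,q)\xi. \qquad (3)$$

It is enough to check these for one coordinate. Inequality (2) follows from the continuity of $f'$ at 0. For (3), suppose $|p_i|\ge r=\sqrt\delta$. At least a third of the interval from $p_i$ to $q_i$ lies outside $(-r/2,r/2)$, so regularity bounds $H_{ii}$ from below, whatever $q_i$ is.

*Step 1: $W$ is nearly a projection.* By Lemma 1 we may assume that $\operatorname{tr}(P_0WD_0)\ge2$ for some $P_0,D_0$. Then

$$\|WD_0-P_0\|_F^2\le\|WD_0\|_F^2-2,\qquad \|W(I-D_0)\|_F^2\le S-\|WD_0\|_F^2,$$

where the second inequality uses $(1-d)^2\le1-d^2$ on $[0,1]$. Hence $\|W-P_0\|\le\sqrt{2\epsilon}$.

*Step 2: one direction never saturates.* Let $\Omega$ be the limit set of a solution $u(t)$, and suppose that it has more than one point. It is compact, connected and invariant. Let $p^*,q^*\in\Omega$ realize its diameter $R$, and put $\xi=(p^*-q^*)/R$. The distance between the solutions through $p^*$ and $q^*$ is maximal at time 0. Therefore $\xi^\top WD\xi=1$, where $D=D(p^*,q^*)$. By Step 1, both $|P_0\xi|$ and $|D\xi|$ are $1-o(1)$.

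Choose a unit vector $\zeta\perp\xi$ in the range of $P_0$, and put $P=\xi\xi^\top+\zeta\zeta^\top$. Then $\|W-P\|=o(1)$. Also

$$\xi^\top H(p^*,q^*)\xi\le1-|D\xi|^2=o(1).$$

By (3), $\Psi_\xi(p^*)$ and $\Psi_\xi(q^*)$ are $o(1)$. Since $\psi(a+a')\le2\psi(a)+2\psi(a')$, so is $\Psi_\xi(R\xi)$.

Let $U$ be the open ball of radius $2R$ about $p^*$. Let $p\in U$ and $M\ge1$. Separating the indices with $|p_i-p_i^*|\le MR|\xi_i|$ from the others gives

$$\Psi_\xi(p-p^*)\le M^2\Psi_\xi(R\xi)+4/M^2.$$

As $M$ is arbitrary, $\Psi_\xi=o(1)$ throughout $U$. By (2) and $H^2\le H$, we get $|H(p,q)\xi|=o(1)$ for all $p,q\in U$.

Write vectors as $\Delta=z\xi+x\zeta+y$ with $y\perp\xi,\zeta$. We have $-I+WD=-(I-P)-PH+(W-P)D$. Thus, for $p,q\in U$ and $\Delta=p-q$, in the coordinates $(z,x,y)$,

$$F(p)-F(q)=(0,\;-hx-\zeta^\top Hy,\;-y)+E,\qquad h=\zeta^\top H\zeta. \qquad (4)$$

Here $|E_z|+|E_x|+|E_y|\le\gamma|\Delta|$ with $\gamma=o(1)$. Moreover

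$$|\zeta^\top Hy|=|\zeta^\top(H-I/2)y|\le|y|/2.$$

By (2) and (3), there are $s_0>0$ and $0<\lambda\le1/2$, depending only on $f$, such that $h\le1/4$ if $\Psi_\zeta\le s_0$ at both points, and $h\ge\lambda$ if $\Psi_\zeta>s_0$ at either point.

*Step 3: at a saturated point the velocity is not transverse to $\xi$.* Suppose that $p\in\Omega$ and $\Psi_\zeta(p)>s_0$. Put $v=F(p)$ and $N(\Delta)=|x|+|y|$. If $\Delta(t)$ is the difference between a solution in $U$ and the fixed vector $p$, then (4) gives, for almost every $t$,

$$|\dot z-v_z|\le\gamma|\Delta|,\qquad \dot N\le N(v)-\lambda N+\gamma|\Delta|. \qquad (5)$$

Put $B=4/\lambda$. Choose $T\ge2B$ with $(e^T-1)e^{-2B}/4\ge B+1$, and put $c=1/T$. We claim that

$$v=0\quad\text{or}\quad|v_z|>cN(v). \qquad (6)$$

Suppose not. Dividing $v$ and $\Delta$ by $N(v)$, we may assume $N(v)=1$ and $|v_z|\le c$. Follow the solution through $p$ in reversed time. It stays in $\Omega$, and $\Delta(0)=0$. On $[0,T]$, Gronwall's inequality bounds $|\Delta|$ in terms of $T$, so $E=o(1)$ there. Consequently

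$$|z(t)|\le2,\qquad y(t)=-(e^t-1)v_y+o(1).$$

If $|v_y|\ge e^{-2B}/4$, then $|y(T)|\ge B$. Otherwise $|y|\le1/4+o(1)$ on $[0,2B]$ and $|v_x|\ge3/4$. Changing the sign of $\zeta$ if necessary, we then have $\dot x\ge hx+1/2$ on $[0,2B]$, so $x(2B)\ge B$.

In both cases we reach a time at which $N\ge B$ and $N>|z|$. While these two inequalities hold, $|\Delta|\le2N$, and (5) in reversed time gives

$$\dot N\ge\lambda N-1-2\gamma N>\lambda N/2>1+2\gamma N\ge|\dot z|.$$

So they hold forever and $N$ grows exponentially. This contradicts the boundedness of $\Omega$ and proves (6).

*Step 4: there are no saturated points.* Keep the same $p$, and now let $\Delta(t)=u(t)-p$, for $t$ so large that $u(t)$ stays in $U$. Put $\ell_\pm(\Delta)=\pm z-cN(\Delta)$. Since $|\Delta|\le|\ell_\pm|+2N$, (5) gives

$$\dot\ell_\pm\ge\ell_\pm(v)+(c\lambda-4\gamma)N-2\gamma|\ell_\pm|\ge\ell_\pm(v)-|\ell_\pm|. \qquad (7)$$

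Because $p\in\Omega$, both $\ell_\pm(\Delta(t))$ tend to zero along a sequence of times going to infinity. If $v\ne0$, then by (6) one of the numbers $\ell_\pm(v)$ is positive. Once the corresponding function is close to zero, (7) forces its lower limit to be at least $\ell_\pm(v)$, a contradiction. Hence $v=0$.

If neither $\ell_+$ nor $\ell_-$ ever becomes positive, then $|z|\le N$, and (5) gives $\dot N\le-(\lambda-2\gamma)N$. Then $u(t)\to p$, contrary to the assumption on $\Omega$. So one of them becomes positive, and by (7) it stays positive. With that sign,

$$\pm\xi^\top(q-p)\ge cN(q-p)\qquad\text{for all }q\in\Omega.$$

Thus $p$ is the unique minimum point or the unique maximum point of $\xi^\top q$ on $\Omega$. The relatively open set $\{p\in\Omega:\Psi_\zeta(p)>s_0\}$ therefore has at most two points. Since $\Omega$ has no isolated points, this set is empty.

*Step 5: $\Omega$ is planar.* We can now use Smith's quadratic cone [6]. For the difference $\Delta$ of two solutions in $\Omega$, put $J=|y|^2-x^2-z^2$. By Step 4, $h\le1/4$, and (4) gives

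$$\tfrac12\dot J\le-\tfrac34|y|^2+\tfrac12(x^2+z^2)+\gamma|\Delta|^2=-\tfrac58J-(\tfrac18-\gamma)|\Delta|^2.$$

Hence $J(0)\le e^{-5t/4}J(-t)$ for $t>0$. As $J$ is bounded, $J(0)\le0$, that is, $|\Delta|\le\sqrt2\,|P\Delta|$.

So $P$ is one-to-one on $\Omega$, with a Lipschitz inverse. The projected vector field is Lipschitz on $P\Omega$ and extends to a Lipschitz field on the plane. By the Poincaré–Bendixson theorem, recurrent solutions in the plane are constant or periodic. All the smallness conditions on $\epsilon$ involved only $f$, and this completes the proof.

## Chaos in a Single Group

*Theorem 2:* Let $f$ be a sigmoid and $\epsilon>0$.

(a) There are groups with $S<2+\epsilon$ having nonconstant periodic solutions, of arbitrarily long least period.

(b) There is a chaotic group with $S<7/3+\epsilon$.

(c) If $f$ is the ramp, there is a chaotic group with $S<2+\epsilon$.

Together with Lemma 1, part (c) determines the threshold for the ramp exactly.

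We need a way to compute the load required by a given vector field. For a continuous function $\Phi$ on a compact set $K\subset\mathbb R^k$, let $[\Phi]_K$ be the infimum of the numbers $C$ such that $\Phi$ is a uniform limit on $K$ of finite sums

$$\alpha_0+\sum_i\alpha_if(\beta_i^\top X+c_i),\qquad \sum_i|\alpha_i||\beta_i|\le C. \qquad (8)$$

This is a seminorm of the type introduced by Barron [10]. It is lower semicontinuous under uniform convergence, and $[L\Phi(\cdot/L)]_{LK}=[\Phi]_K$ for $L>0$. The identity function has seminorm at most 1 on every bounded interval, since $Rf(t/R)\to t$ as $R\to\infty$.

*Lemma 2:* If $\Phi$ is smooth on $\mathbb R^k$, then $[\Phi]_K<\infty$.

The proof is in the Appendix. We say that a group *realizes* a vector field on $\mathbb R^k$ if an injective affine map carries the solutions of the field to solutions of (1).

*Lemma 3:* For every $k\times k$ matrix $A$ and every $\epsilon>0$ there is $\delta>0$ with the following property. Let $\phi_1,\dots,\phi_k$ have seminorm at most 1 on every bounded interval, let $K$ be compact, and let $[\Phi]_K<\delta$. Then

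$$-X+A\big(\phi_1(X_1),\dots,\phi_k(X_k)\big)^\top+\Phi(X)$$

is a uniform limit on $K$ of vector fields realized by groups of load less than $\|A\|_F^2+\epsilon$. Any finite set of further neurons with outputs $f(\beta^\top X+c)$ can be included without changing the realized field or violating this bound.

*Proof:* Consider a field $-X+\alpha_0+\sum\alpha_if(\beta_i^\top X+c_i)$. Take $m_i$ copies of a neuron with state $\beta_i^\top X+c_i$ and input $\beta_i^\top\alpha_0+c_i$. Give the weight $\beta_i^\top\alpha_j/m_j$ to each connection from a copy of $j$ to a copy of $i$. This carries solutions to solutions, and

$$S=\sum_{ij}\frac{m_i}{m_j}(\beta_i^\top\alpha_j)^2\le\Big\|\sum_im_i\beta_i\beta_i^\top\Big\|\;\sum_j\frac{|\alpha_j|^2}{m_j}. \qquad (9)$$

Only the ratios of the $m_i$ matter, so by rational approximation we may choose them as positive reals. (The resulting rescaling of the weights is similar to the synaptic balancing of [11].)

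Approximate each $\phi_l$ by a sum $a_0+\sum a_if(b_it+c_i)$ with $\sum|a_ib_i|\le1+\delta$, and give its terms $m_i=|a_i/b_i|$. Approximate $\Phi$ by a sum (8) with $C=\delta$, and give its terms $m_i=|\alpha_i|/|\beta_i|$. Zero and constant terms are absorbed in $\alpha_0$. The two factors in (9) are then at most $1+2\delta$ and $(1+\delta)\|A\|_F^2+\delta$.

Further neurons are terms with $\alpha_i=0$, and their contribution to (9) tends to zero with $m_i$. Including $k$ of them with independent $\beta_i$ makes the affine map injective. This proves the lemma.

Chaos will come from a map that folds a line and then stretches it.

*Lemma 4:* Let $\Gamma=(\Gamma_1,\Gamma_2)$ be a continuous map of the $(x,q)$ plane with $\Gamma(0)=0$, $\partial_x\Gamma_1(0)<0$, and $\Gamma_1(x,0)>0$ for large $x$. There are a number $m$ and a rectangle $Q$ containing disjoint closed rectangles $Q_0,Q_1$, with the following property. If $M$ is large and $\sigma>0$ is small, then every continuous map close enough on $Q$ to

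$$\big(M(\Gamma_1-m),\;\sigma\Gamma_2\big) \qquad (10)$$

has periodic orbits visiting $Q_0$ and $Q_1$ in every prescribed periodic order.

This is a standard topological horseshoe, and the short proof is in the Appendix. Suppose that such a map is a fixed-time map of a flow, or a transversal return map with bounded return time. Then the flow is chaotic, because periodic solutions whose first $k$ symbols differ must separate by a fixed distance within time $O(k)$.

*Proof of Theorem 2:* For (a), apply Lemma 3 with $k=2$, $A=I$, $\phi_l$ the identity, and $\Phi=\eta G$. Here $G$ is a smooth field that has positive angular velocity on an annulus and points strictly inward on its boundary, and $\eta$ is small. Close approximations have the same two properties. Hence they have a periodic orbit, whose period is of order $1/\eta$.

For (b) and (c), two variables $Y=(x,z)$ will travel slowly around a large loop. A third variable $w$ will be saturated except along one straight side of the loop, where it folds the nearby orbits. The rest of the loop stretches them by a slow passage, as in Shilnikov's saddle-saddle bifurcation [12].

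*The parameters.* Put $\phi(x)=dx+(1-d)\max(x-1,0)$, and choose $d,\theta,\kappa>0$ with

$$(d-\theta)^2<4\kappa^2d. \qquad (11)$$

For (b) take $d=1$, $\theta=1/3$, and $\kappa$ slightly larger than $1/3$. For (c) take $d=\theta=\kappa$ small. In both cases $\phi$ has seminorm at most 1. Indeed, for the ramp, $\max(x-1,0)=R+Rf((x-1)/R-1)$ when $x\le2R+1$.

We apply Lemma 3 to $X=(x,z,w)$, with the functions $\phi(x)$, $z$, $f(w)$ and

$$A=\begin{pmatrix}1&0&-\kappa\\0&1&0\\ \kappa&0&\theta\end{pmatrix},\qquad\|A\|_F^2=2+2\kappa^2+\theta^2.$$

The last number is as close as we like to $7/3$ in case (b), and to 2 in case (c).

*The loop.* Take a smooth simple closed curve in the half-plane $x\ge0$ that meets the $z$ axis exactly in the segment $0\le z\le1$. Near it use arclength $s$ and signed normal distance $r$ as coordinates, so that $(r,s)=(x,z)$ along the segment. Let $\mu(s)\ge0$ be smooth, with maximum 1, and zero near the segment. For $0\le\nu<1$ let $G=(G_1,G_2)$ be the vector field

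$$\dot s=1-\nu\mu(s),\qquad\dot r=\mu(s)r,$$

multiplied by a fixed smooth cutoff equal to 1 near the loop. Along the segment, $G=(0,1)$ and $DG=0$.

Let $j_1,j_2$ be smooth compactly supported functions on the plane, zero on the segment, to be chosen later. Put

$$\Phi(X)=\eta L\,(G_1,G_2,\kappa G_1)(Y/L)+(j_1,0,\kappa j_1+j_2)(Y/L).$$

Let $K$ be a ball whose interior contains all the points $(x,z,\kappa x)$ with $(x,z)$ on the loop. Since $G$ is affine in $\nu$, Lemma 2 and scaling give

$$[\Phi]_{LK}\le C\eta+C(j)/L,$$

with $C$ independent of $\nu$. So Lemma 3 applies for one fixed small $\eta$, for any $\nu$ and $j$, and for all sufficiently large $L$.

Put $q=w-\kappa x$ and $\chi(x)=\phi(x)-x=-(1-d)\min(x,1)$. The vector field of Lemma 3 becomes

$$\begin{aligned}\dot x&=\chi(x)-\kappa f(\kappa x+q)+\eta LG_1(Y/L)+j_1(Y/L),\\ \dot z&=\eta LG_2(Y/L),\\ \dot q&=-q+(\theta+\kappa^2)f(\kappa x+q)+j_2(Y/L).\end{aligned} \qquad (12)$$

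*The fold.* Consider the planar system

$$\dot x=\chi(x)-\kappa f(\kappa x+q),\qquad\dot q=-q+(\theta+\kappa^2)f(\kappa x+q). \qquad (13)$$

The origin is an equilibrium. In the coordinates $(x,w)$ its Jacobian is

$$-I+\begin{pmatrix}d&-\kappa\\ \kappa d&\theta\end{pmatrix}.$$

By (11), the eigenvalues have imaginary parts $\pm\omega\ne0$. Fix the small number $\eta$ so that $T=1/\eta$ is an odd multiple of $\pi/\omega$, and let $\Gamma$ be the time-$T$ map of (13). Then $D\Gamma(0)$ is a negative multiple of the identity. Also $\dot x$ is bounded below in (13), so $\Gamma_1(x,0)\to\infty$ as $x\to\infty$. Thus Lemma 4 applies and provides $Q$ and $m$.

*The stretch.* Let $Y_0(t)=(x_0(t),z_0(t))$ solve $\dot Y_0=\eta G(Y_0)$ with $Y_0(0)=0$, and let $T'$ be its period. We have $x_0=0$ on $[0,T]$ and $x_0>0$ on $(T,T')$. Start (12) from $z=0$ and $(x,q)\in Q$, and write $Y=LY_0(t)+\tilde Y$.

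The right-hand sides of the equations for $(\tilde Y,q)$ are Lipschitz in these variables and bounded at the origin, uniformly in $t$ and $L\ge1$. They converge pointwise as $L\to\infty$. By Gronwall's inequality and dominated convergence, the solutions converge on bounded time intervals, uniformly over $Q$, to those of the limiting equations.

On $[0,T]$ the limiting equations are (13) for $(\tilde x,q)$, together with $\dot{\tilde z}=0$. On $(T,T')$, both $\chi$ and $f$ tend to constants, and the limiting equations are

$$\dot{\tilde Y}=\eta DG(Y_0)\tilde Y+\big(\text{const}+j_1(Y_0),\,0\big),\qquad\dot q=-q+\text{const}+j_2(Y_0).$$

The normal component of $\tilde Y$ equals $\tilde x$ at both times $T$ and $T'$. The homogeneous parts of these equations multiply this component and $q$, respectively, by

$$M=\exp\oint\frac{\mu(s)\,ds}{1-\nu\mu(s)},\qquad\sigma=e^{-(T'-T)}.$$

As $\nu\to1$ we have $M\to\infty$ and $\sigma\to0$, since $1-\mu$ vanishes at least to second order at a maximum of $\mu$. Fix $\nu$ so that $M$ and $\sigma$ are as Lemma 4 requires.

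Take $j_1,j_2$ to be multiples of a bump supported near an arc next to the segment, on which $\partial r/\partial x>0$. By variation of constants, they can add any desired vector to $(\tilde x(T'),q(T'))$. We choose them so that the limiting map from time 0 to time $T'$ is exactly (10).

*The return map.* In a fixed interval of time about $T'$ we have $\dot z\ge\eta L/2$ for large $L$, while $z(T')=O(1)$. So the solution crosses $z=0$ exactly once in this interval, at a time $T'+O(1/L)$. At that time $Lx_0=O(1/L)$, because $x_0(T')=\dot x_0(T')=0$. The derivatives of $\tilde Y$ and $q$ are bounded uniformly in $L$. It follows that the return map of (12) converges to (10), uniformly on $Q$.

Fix a large $L$. The orbit pieces just considered lie in the interior of $LK$. Any Lipschitz field uniformly close to (12) on $LK$ has nearby solutions, a transversal crossing, and a nearby continuous return map. By Lemma 4 it is chaotic. Lemma 3 supplies such a field realized by a group of the required load, and this completes the proof.

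Note that the last step survives a small uniform change of $f$. Convolving the ramp with a narrow Gaussian gives an analytic regular sigmoid of slope at most 1. Hence the number $\epsilon_f$ in Theorem 1 cannot be chosen independently of $f$. The constant 2 is the best one that excludes chaos in terms of $\max f'$ alone, even for analytic sigmoids.

## The General Network

Now consider the general network of [1]. Group $l$ obeys

$$\dot u^l=-u^l+W^lf(u^l)+\sum_rV^{rl}f(u^r)+b^l.$$

The connections between groups form no loops, and their weights are unrestricted. The load of a group refers to $W^l$ alone. A group is *downstream* of another if a directed path leads to it from the other.

*Theorem 3:* Let $f$ be a regular sigmoid.

(a) Suppose that every group has load less than $2+\epsilon_f$, and that every group downstream of a group of load at least 2 has load less than 1. Then the network is not chaotic. In particular, it is not chaotic if all the loads are less than 2.

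(b) For every $\epsilon>0$ there is a chaotic network of two groups, the first of load less than $2+\epsilon$ and the second of load less than $1+\epsilon$.

*Proof:* For (a), take a recurrent solution, and let $Z$ be the closure of its orbit. Call a group *driven* if it is downstream of a group of load at least 2. All the groups upstream of an undriven group are undriven and have load less than 2. By induction and Lemma 1, each undriven group receives a constant input along this solution. By Theorem 1, its state is constant or periodic.

For a group of load less than 1, Atiya's estimate [1] shows that two solutions with the same input approach each other exponentially. The input cancels in that estimate, so it may depend on time. Thus two such solutions that are bounded on the whole time axis coincide. By induction, the projection of $Z$ onto the undriven groups is one-to-one. So the flow on $Z$ is conjugate to part of a product of periodic motions, and it has zero entropy.

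For (b), choose $g>1$ and $\kappa>0$ with $g^2+2\kappa^2<1+\epsilon$. For a positive integer $R$ and $X=(x,w)$, consider

$$\dot X=-X+A\,\mathbf f_R(X)+b(t),\qquad A=\begin{pmatrix}g&-\kappa\\ \kappa&0\end{pmatrix},\qquad\mathbf f_R(X)=\begin{pmatrix}Rf(x/R)\\ f(w)\end{pmatrix}. \qquad (14)$$

This is realized by $R^2$ neurons with state $x/R$ and one neuron with state $w$. The weights are $g/R^2$ within the first population, $-\kappa/R$ from $w$ to that population, and $\kappa/R$ in the opposite direction. The load is $g^2+2\kappa^2$ for every $R$. This will be the second group.

Since $f$ is bounded and $C^1$, there is a point $a$ with $0<d=f'(a)<4\kappa^2/g^2$. The system

$$\dot x=-x+gdx-\kappa f(w),\qquad\dot w=-w+\kappa dx \qquad (15)$$

then has a focus at the origin. Let $T$ be half of its rotation period. Let $\Gamma$ be the time-$T$ map of (15) in the coordinates $x$ and $q=w-\kappa x/g$. Then $D\Gamma(0)$ is a negative multiple of the identity, and $\Gamma_1(x,0)\ge e^{(gd-1)T}x-\text{const}$. So Lemma 4 applies.

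As the first group, take the oscillator of Theorem 2(a), with least period $T'$ so long that

$$M=e^{(g-1)(T'-T)},\qquad\sigma=e^{-(T'-T)}$$

are as Lemma 4 requires. Let $X_0(t)$ be the $T'$-periodic step function equal to $(Ra,0)$ on $[0,T)$ and to $(0,R)$ on $[T,T')$. Consider

$$\dot{\tilde X}=-\tilde X+A\big[\mathbf f_R(X_0+\tilde X)-\mathbf f_R(X_0)\big]+j(t), \qquad (16)$$

where $j$ is smooth, $T'$-periodic, and zero on $[0,T]$.

As $R\to\infty$, equation (16) tends to (15) on $[0,T)$. On $[T,T')$ it tends to

$$\dot x=(g-1)x+j_1,\qquad\dot q=-q+j_2-\kappa j_1/g.$$

We choose $j$ so that the limiting period map is (10). The right-hand sides are uniformly Lipschitz, so for a large fixed $R$ the period map of (16) is as close to (10) on $Q$ as we need. This remains true if $X_0$ is replaced by a smooth periodic function close to it in $L^1$. Then $X=X_0+\tilde X$ solves (14) with the continuous periodic input

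$$b=\dot X_0+X_0-A\,\mathbf f_R(X_0)+j.$$

The orbit of the oscillator is a simple closed curve in the plane, traversed in time $T'$. So $b$ is a continuous function on that curve. By smooth approximation and Lemma 2, it is a uniform limit there of sums of the form (8). By the last sentence of Lemma 3, the neurons appearing in such a sum can be included in the first group, keeping its orbit and keeping its load below $2+\epsilon$. The coefficients of the sum become weights between the two groups, which are unrestricted. For a close enough approximation, Lemma 4 applies to the time-$T'$ map of the whole network over a point of the oscillator's orbit. This completes the proof.

## Example

For the logistic function $1/(1+e^{-u})$ the load is $\sum w_{ij}^2/16$, and the bound used in [1] is $\sum w_{ij}^2<16$. In terms of the sum of the squares of the weights within a group, the results are as follows. The last column holds for every $\epsilon>0$.

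| Behavior | Impossible below | Occurs below |
|---|---|---|
| Oscillation in one group | $32$ | $32+\epsilon$ |
| Chaos in one group | $32+16\epsilon_f$ | $37\tfrac13+\epsilon$ |
| Chaos in a general network | $32$ in every group | $32+\epsilon$ in one group and $16+\epsilon$ in a second |

## Conclusion

The least load needed for chaos has been determined for a single group of ramp neurons, and for the general network with any regular sigmoid. In both cases it is 2, the load at which oscillation begins. For a single group with a regular sigmoid, the threshold is strictly larger than 2 and at most $7/3$. We have not found its exact value, and we have not computed $\epsilon_f$, for which our proof would give a very small number. The chaotic examples use many neurons, and their chaotic sets are horseshoes, which we do not claim to be attracting. Whether a strange attractor needs a larger load is left open.

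## Appendix

*Proof of Lemma 1 for Lipschitz $f$.* We use area contraction as in [3],[4], in a form that needs no closing lemma. The case $n=1$ is trivial. Otherwise put $\delta=2-\max\operatorname{tr}(PWD)>0$.

For a closed Lipschitz curve $\mathcal C$, let $\|\mathcal C\|$ be the supremum of $\int_{\mathcal C}\alpha$ over all smooth 1-forms $\alpha$ with $|d\alpha(a,b)|\le|a\wedge b|$. This is subadditive. By Stokes' theorem it is at most the area of any Lipschitz surface spanning $\mathcal C$.

Let $\Theta$ be the time-one map of (1). If $f$ is smooth, the area of an infinitesimal parallelogram has logarithmic derivative $\operatorname{tr}(PWD)-2\le-\delta$, where $P$ projects onto its plane. Pulling back $\alpha$ gives

$$\|\Theta\mathcal C\|\le e^{-\delta}\|\mathcal C\|. \qquad (A\text{-}1)$$

For Lipschitz $f$, mollify $f$. The images of $\mathcal C$ converge uniformly with bounded Lipschitz constants, so the integrals of each $\alpha$ converge, and (A-1) still holds.

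Suppose that $p=u(0)$ is recurrent and $F(p)\ne0$. Choose $T\ge1$ with $\rho=|u(T)-p|$ arbitrarily small. Let $\mathcal C$ be the orbit from $p$ to $u(T)$, closed by a straight segment. The cycle $\mathcal C-\Theta\mathcal C$ bounds the surface swept by that segment in unit time, whose area is $O(\rho)$. By (A-1), $\|\mathcal C\|=O(\rho)$.

Now take $\alpha=\varphi(u)F(p)^\top du$, where $\varphi\ge0$ is a fixed smooth bump, positive at $p$ and supported where $F(u)^\top F(p)>0$. The orbit contributes at least a fixed positive amount to $\int_{\mathcal C}\alpha$, and the segment contributes $O(\rho)$. This is a contradiction.

*Proof of Lemma 2.* The function $f'$ is integrable and has a positive integral. By Wiener's local inversion lemma [13], there are $\nu>0$ and a real $k\in L^1(\mathbb R)$ with $\hat k\,\widehat{f'}=1$ on $[-\nu,\nu]$.

Let $\phi$ be a Schwartz function whose Fourier transform is supported in $[-\Lambda,\Lambda]$. Put $s=\Lambda/\nu$ and $k_s(t)=sk(st)$. Differentiating and taking Fourier transforms shows that

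$$\phi(t)=\text{const}+\int(\phi'*k_s)(c)\,f(s(t-c))\,dc.$$

Riemann sums then give $[\phi]\le C\Lambda\|\phi'\|_1$ on every bounded interval.

A smooth compactly supported $\phi$ has a uniformly convergent dyadic decomposition $\phi=\sum_{l\ge0}\phi_l$, in which $\hat\phi_l$ is supported in $[-2^l,2^l]$ and

$$\|\phi_l'\|_1\le C4^{-l}\big(\|\phi'\|_1+\|\phi'''\|_1\big).$$

Hence $[\phi]\le C(\|\phi'\|_1+\|\phi'''\|_1)$. Applying this to a cosine cut off outside $[-r,r]$ gives $[\cos(\cdot+c)]_{[-r,r]}\le C(1+r)$. Therefore

$$[\cos(\omega^\top X+c)]_K\le C_K|\omega|(1+|\omega|).$$

Cut off $\Phi$ outside $K$ and write each component as a Fourier integral. Its transform decreases rapidly, so the last bound is integrable against it, and $[\Phi]_K<\infty$.

*Proof of Lemma 4.* Choose $0<x_1<x_2<x_3$ such that $\Gamma_1(x,0)$ is negative at $x_1,x_2$ and positive at $x_3$. Choose $m<0$ larger than both negative values. For a small $r>0$ and all $|q|\le r$, the function $\Gamma_1-m$ is positive at $x=0,x_3$ and negative at $x=x_1,x_2$. Let $Q$, $Q_0$, $Q_1$ be the products of $[-r,r]$ with $[0,x_3]$, $[0,x_1]$, $[x_2,x_3]$.

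For large $M$ and small $\sigma$, the map (10) sends one vertical side of each $Q_i$ into $x<0$ and the other into $x>x_3$. It also sends $Q$ into $|q|<r$. Every nearby map $\mathcal R$ does the same.

Given a word $i_1,\dots,i_k$, consider the equations $\mathcal R(p_l)-p_{l+1}=0$ on $Q_{i_1}\times\dots\times Q_{i_k}$, with indices modulo $k$. The first component of equation $l$ has opposite signs on the two faces where the $x$ coordinate of $p_l$ is extreme. The second component has opposite signs on the two faces where the $q$ coordinate of $p_{l+1}$ is extreme. The Poincaré–Miranda theorem gives a solution, which is the required periodic orbit.
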